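# Private Information Retrieval with Result Verification: The Optimal Download Cost up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round private information retrieval (PIR) of one of $m$ files of $L$ bits from $k$ replicated servers. Any $t$ servers must learn nothing about the index, and any $s$ dishonest servers must have probability at most $2^{-\lambda}$ of making the client accept a wrong file. Verification is private and uses no computational assumption. For $t\le s\le k-1$ and $1\le\lambda\le L/(k-1)$, we show that the optimal download cost is $(L+\lambda)/C_m(t,k)$, up to an additive term that depends only on $k$ and $m$. Here $C_m(t,k)$ is the PIR capacity without verification. For two servers, we give an explicit scheme that downloads at most $2L+2\lambda+2$ bits and uploads $O(m(\lambda+\log L))$ bits. The information-theoretic scheme of Kruglik, Dau, Kiah and Wang downloads $4L$ bits.

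## I. Introduction

In *private information retrieval* [1], a client fetches a file $x_i$ from a database $x_1,\dots,x_m$ held by each of $k$ servers, and no $t$ servers together may learn anything about $i$. For long files the usual measure of efficiency is the *download rate*, the file size divided by the download cost. Sun and Jafar [2], [3] proved that with honest servers the best rate is

$$C_m(t,k)=\frac{1-t/k}{1-(t/k)^m},$$

which tends to $C(t,k)=1-t/k$ as $m$ grows.

Dishonest servers may also send wrong answers. A scheme is *$(s,\epsilon)$-verifiable* if $s$ such servers can make the client accept a wrong file with probability at most $\epsilon$. Kruglik, Dau, Kiah and Wang [4] studied the download rate of verifiable schemes with two servers, where $C(1,2)=1/2$. They obtained rate $1/4$ with information-theoretic security [4, Theorem 1], and rate close to $1/2$ under the discrete logarithm (DLog) assumption [4, Theorem 3]. They left open the extension to more servers. Their later paper with Zhang [5] applies query doubling to general polynomial PIR protocols, and also includes a protocol with vanishing relative overhead.

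Other work on verification [6]–[11] mainly concerns total communication as a function of the number of files. It includes schemes that tolerate $k-1$ dishonest servers [7], [8]. Correcting errors with certainty, as opposed to detecting them, lowers the capacity [12].

Approaching the capacity is easy if one only cares about the limit $L\to\infty$. Each server can receive its own hash key and return the hashes of *all* files. Hashes of all files are used in this way in [13] and [14]. For $\epsilon=2^{-\lambda}$, however, this adds about $km\lambda$ bits, which exceeds the file size in a large database. We know of no earlier result that determines how much extra download verification requires.

In this paper we determine it, for one-round, perfectly correct, privately verifiable schemes with information-theoretic security.

- **Two servers.** For all $m,L,\lambda$, we give a scheme with download at most $2L+2\lambda+2$ and upload $O(m(\lambda+\log L))$ (Theorem 1). It has the security type of [4, Theorem 1] and the limiting rate of [4, Theorem 3].
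- **Any number of servers.** For $\lambda\le L/(k-1)$, we give a $t$-private scheme that tolerates $k-1$ dishonest servers and downloads $(L+\lambda)/C_m(t,k)+O_{k,m}(1)$ bits. A variant downloads $(L+\lambda)/C(t,k)+O_k(1)$ bits and uploads $k^{O(t)}m(\lambda+\log L)$ bits (Theorem 2).
- **A matching lower bound.** For $\lambda\le L/(k-1)$, every $t$-private scheme that tolerates $t$ dishonest servers, linear or not, downloads at least $(L+\lambda-1-3\log(k+1))/C_m(t,k)$ bits (Theorem 3).

In this range, therefore, verification costs as much as lengthening each file by $\lambda$ bits, up to a constant. Tolerating $k-1$ dishonest servers costs only a constant more than tolerating $t$.

We use several known ideas. The hash family is the powering construction of [15]. The linear retrieval schemes come from secret-sharing-based PIR [1], [16] and from [3]. Our distribution of hash keys adapts the even/odd subset construction of visual cryptography [17]. The lower bound combines the recursion of [3] with the hypothesis-testing view of authentication [18]. The quantity $L+\lambda$ also appears as the share size in secret sharing with cheater detection [19].

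## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, $\lambda\ge1$ is an integer, and $1\le t\le k-1$. For a tuple $A=(A_1,\dots,A_k)$, we write $A_T=(A_n)_{n\in T}$ and $A_{-n}=A_{[k]\setminus\{n\}}$. The symbol $\mathbf e_i$ denotes a unit vector, and $\operatorname{avg}$ denotes a uniform average. All fields in our constructions have characteristic two.

### B. Linear Hash Functions

**Lemma 1** (cf. [15]). *Let $L,\tau\ge1$ be integers and $0<\eta\le1$. There is a family of $\mathbb F_2$-linear maps $h_\alpha:\mathbb F_2^L\to\mathbb F_2^\tau$, with keys of $2(\tau+\lceil\log(L/\eta)\rceil)$ bits, such that for a uniform key*

$$\Pr[h_\alpha(\Delta)=\delta]\le(1+\eta)2^{-\tau}\qquad\text{for all }\Delta\ne0\text{ and all }\delta .$$

*Proof.* Let $\mathbb E$ be the field with $2^{\tau+\lceil\log(L/\eta)\rceil}$ elements, and fix an $\mathbb F_2$-linear surjection $\rho:\mathbb E\to\mathbb F_2^\tau$. For $\alpha=(u,v)\in\mathbb E^2$, set $h_\alpha(\Delta)=\rho\big(u\sum_{l=1}^L\Delta_lv^{l-1}\big)$. If $\Delta\neq0$, the sum vanishes with probability at most $L/|\mathbb E|\le\eta2^{-\tau}$. For every other $v$, the hash value is uniform. ∎

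### C. PIR Model

We use the private-verification model of [4], with $k$ servers. Each of $S_1,\dots,S_k$ stores $\mathbf x=(x_1,\dots,x_m)$, where $x_j\in\mathbb F_2^L$.

**Definition 1 (PIR with result verification).** A scheme consists of three algorithms.

- $\texttt{QueriesGen}(m,i)$ uses finite randomness $\omega$, independent of $\mathbf x$. It outputs queries $\sigma_1,\dots,\sigma_k$ and a key $\mathrm{vk}$ that the client keeps secret.
- $\texttt{AnswerGen}(n,\sigma_n,\mathbf x)$ is deterministic and outputs the answer $\pi_n$ of $S_n$.
- $\texttt{Verify}(i,\mathrm{vk},\pi_1,\dots,\pi_k)$ is deterministic and outputs a file or the rejection symbol $\perp$.

**Definition 2 (Correctness and privacy).** A scheme is *correct* if honest answers always lead to the output $x_i$. It is *$t$-private* if, for every set $T$ of $t$ servers, the distribution of $\sigma_T$ does not depend on $i$.

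**Definition 3 (Verifiability).** An adversary of unlimited computing power controls at most $s$ servers. It knows $\mathbf x$, $i$ and the queries of these servers, and it chooses their answers. The other servers are honest. The scheme is *$(s,\epsilon)$-verifiable* if, for every such adversary and all $\mathbf x$ and $i$, the output lies outside $\{x_i,\perp\}$ with probability at most $\epsilon$.

Answers may have variable length, provided that the honest answers of a server to any fixed query form a prefix-free set. The *download cost* $D$ is the expected total length of the honest answers, maximized over $\mathbf x$ and $i$. In our schemes the query determines the answer length, and an answer of the wrong length is rejected. When proving verifiability we may assume that the adversary is deterministic.

## III. Our Constructions

The schemes of [4] with rate $1/4$ retrieve a tag that is as long as the file. We retrieve a short hash instead. The difficulty is that the servers must compute this hash, although a server that knows the key can forge it. We therefore use separate keys for each file. The hashes of the unwanted files cancel, while the wanted file has, for each server, a key that only this server knows.

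### A. Two-Server Scheme

Take the family of Lemma 1 with $\tau=\lambda+1$ and $\eta=1$. The scheme $\Sigma_1$ is as follows.

- $\texttt{QueriesGen}$: Choose $\mathbf f_1\in\mathbb F_2^m$ uniformly and put $\mathbf f_2=\mathbf f_1+\mathbf e_i$. For each $j\ne i$, choose one key and let $\alpha_{1,j}=\alpha_{2,j}$ be this key. Choose $\alpha_{1,i}$ and $\alpha_{2,i}$ separately. All choices are uniform and independent. Output $\sigma_n=(\mathbf f_n,\alpha_{n,1},\dots,\alpha_{n,m})$ and $\mathrm{vk}=(\sigma_1,\sigma_2)$.
- $\texttt{AnswerGen}$: Server $S_n$ returns
$$z_n=\sum_{j}f_{n,j}x_j,\qquad w_n=\sum_j h_{\alpha_{n,j}}(x_j).$$
If $\mathbf f_n=0$, then $z_n$ is not sent and is taken to be $0$.
- $\texttt{Verify}$: Put $\hat x=z_1+z_2$. Output $\hat x$ if
$$w_1+w_2=h_{\alpha_{1,i}}(\hat x)+h_{\alpha_{2,i}}(\hat x),\tag{1}$$
and output $\perp$ otherwise.

**Theorem 1.** *For all $m,L,\lambda\geq 1$, the scheme $\Sigma_1$ is correct, $1$-private and $(1,2^{-\lambda})$-verifiable. It never downloads more than $2L+2\lambda+2$ bits, and its download cost is $(2-2^{1-m})L+2\lambda+2$. It uploads $2m(2\lambda+2\lceil\log L\rceil+3)$ bits.*

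*Proof.* With honest answers, the terms with $j\ne i$ cancel in both sums. Hence $\hat x=x_i$ and (1) holds. Each query consists of a uniform vector and $m$ uniform keys, all independent, which gives privacy. The costs follow from Lemma 1 and $\Pr[\mathbf f_n=0]=2^{-m}$.

By symmetry, let $S_1$ be dishonest and return $(z_1+\Delta,w_1+\delta)$. A wrong output requires $\Delta\neq0$. By linearity, (1) then becomes

$$h_{\alpha_{2,i}}(\Delta)=\delta+h_{\alpha_{1,i}}(\Delta).$$

Once $\sigma_1$ is fixed, so are $\Delta$ and the right-hand side, while $\alpha_{2,i}$ is still uniform. By Lemma 1, equality has probability at most $2\cdot2^{-\lambda-1}$. ∎

### B. Linear Frames for $k$ Servers

Colluding servers can compare their keys, so we need a different way to distribute them. Consider $k=3$ and $t=2$. Give an unwanted file three keys, one for each pair of servers, so that its hashes cancel. Give the wanted file one key common to all three servers and one private key per server. In both cases, two servers see one shared key and one further key each. The following definition generalizes this example and records what we need from the underlying retrieval scheme.

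Let $V=(\mathbb F_q^\ell)^k$. The $n$-th *block* $v_n\in\mathbb F_q^\ell$ of $v\in V$ belongs to $S_n$, and $\mathrm{pr}_T$ is the projection onto the blocks in $T$. Given an extension field $\mathbb K$ of $\mathbb F_q$, we write $\overline W$ for the $\mathbb K$-span of a subspace $W\subseteq V$. This operation preserves dimensions, sums and intersections.

**Definition 4 (Frame).** An *$(\ell,N,\mu)$-frame* assigns to each $i\in[m]$ subspaces $U_i,W_i\subseteq V$ with $\dim\big((W_i+U_i)/U_i\big)=N$. It must satisfy the following conditions, in which $T$ ranges over all sets of $t$ servers.

- **(F1)** For each $n$, the space $W_i$ has a $\mu$-dimensional subspace $Y_{i,n}$ that is supported on block $n$ and satisfies $Y_{i,n}\cap U_i=0$.
- **(F2)** For each finite extension $\mathbb K$ and each $0\le d\le N$, there are independent random $\mathbb K$-linear maps $G_1,\dots,G_m:\mathbb K^d\to\overline V$ with three properties. For $j\ne i$, the image of $G_j$ lies in $\overline U_i$. The map $G_i$ is uniform among the maps into $\overline W_i$ that are injective modulo $\overline U_i$. For each $j$, the law of $\mathrm{pr}_TG_j$ does not depend on $i$.
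- **(F3)** There are multisets $M_{i,1},\dots,M_{i,m}$ of vectors of $V$ with three properties. For $j\ne i$, the elements of $M_{i,j}$ lie in $U_i$. The multiset $M_{i,i}$ contains a basis of every $Y_{i,n}$. For each $j$, the multiset $\mathrm{pr}_TM_{i,j}$ does not depend on $i$.

**Lemma 2.** *Frames with the following parameters exist, where in each case $q=2^\kappa$ and $\kappa=\lceil\log(k\ell)\rceil$:*

*(a) $\ell=1$, $N=k-t$, $\mu=1$, and $|M_{i,j}|=kq^t$;*

*(b) $\ell=(k^m-t^m)/(k-t)$, $N=k^m$, $\mu=k^{m-1}$, and $|M_{i,j}|=q^N$.*

*The ratio $N/(k\ell)$ equals $C(t,k)$ in case (a) and $C_m(t,k)$ in case (b). In both cases $N\le k\mu$.*

*Proof.* The last two claims are immediate from the parameters.

(a) Let $\mathcal C$ be a $[k,t]$ Reed–Solomon code. Put $U_i=\mathcal C$ and $W_i=V$, and let $Y_{i,n}$ be spanned by $\mathbf e_n$. Since $\mathcal C$ has minimum distance $k-t+1\geq2$, (F1) holds.

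For (F2), take $G_i$ as prescribed, and for $j\ne i$ take $G_j$ uniform among all linear maps into $\overline{\mathcal C}$. The map $v\mapsto(\mathrm{pr}_Tv,\,v+\overline{\mathcal C})$ is an isomorphism from $\overline V$ to $\mathbb K^t\times(\overline V/\overline{\mathcal C})$. The injectivity condition on $G_i$ concerns only the second component. Hence $\mathrm{pr}_TG_j$ is uniform for every $j$.

For (F3), let $M_{i,j}$ consist of $k$ copies of $\mathcal C$ when $j\neq i$. Let $M_{i,i}$ be the multiset union of the $k$ cosets $\mathbf e_n+\mathcal C$. Every coset of $\mathcal C$ projects bijectively onto $\mathbb F_q^t$, so (F3) holds.

(b) We use the layers of the scheme in [3]. For every nonempty $J\subseteq[m]$, give each server $\ell_{|J|}$ coordinates of *type* $J$, where $\ell_u=t^{m-u}(k-t)^{u-1}$. By the binomial theorem, each server has $\ell$ coordinates, and $k^{m-1}$ of them have a type containing any given $j$. Let $W_j$ be the space of vectors supported on the types that contain $j$. Then $\dim W_j=N$.

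Fix $i$. For each nonempty $J\subseteq[m]\setminus\{i\}$, let $\mathcal C_J$ be a Reed–Solomon code of dimension $k\ell_{|J|}$ on all coordinates of types $J$ and $J\cup\{i\}$. It exists because its length is at most $k\ell\le q$. Different codes $\mathcal C_J$ use disjoint coordinates. Put

$$U_i=\bigoplus_J\mathcal C_J,\qquad W_{i,j}=\bigoplus_{J\ni j}\mathcal C_J\quad(j\ne i),\qquad W_{i,i}=W_i .$$

A word of $\mathcal C_J$ that vanishes on the $k\ell_{|J|}$ coordinates of type $J$ is zero. Thus $W_i\cap U_i=0$. Taking $Y_{i,n}$ to be the vectors of $W_i$ supported on block $n$ gives (F1).

Any $t$ servers hold exactly $t(\ell_{|J|}+\ell_{|J|+1})=k\ell_{|J|}$ coordinates of $\mathcal C_J$, and these coordinates take all possible values. Therefore

$$W_{i,j}\subseteq W_j,\qquad \mathrm{pr}_TW_{i,j}=\mathrm{pr}_TW_j\qquad\text{for all }i,j.\tag{2}$$

For (F2), choose independent uniform linear surjections $\tilde G_j:\mathbb K^N\to\overline W_{i,j}$, and let $G_j$ be the restriction to the first $d$ coordinates. Since $\tilde G_i$ is a uniform isomorphism and $W_i\cap U_i=0$, the map $G_i$ has the required law. By (2), $\mathrm{pr}_T\tilde G_j$ is a surjection onto $\mathrm{pr}_T\overline W_j$. Its law is invariant under precomposition with $GL_N(\mathbb K)$, which acts transitively on such surjections. Hence it is uniform among them, whatever $i$ is.

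For (F3), let $M_{i,j}$ be the multiset of the $q^N$ values of a fixed linear surjection $\mathbb F_q^N\to W_{i,j}$. By (2), its projection contains every element of $\mathrm{pr}_TW_j$ equally often. ∎

### C. $k$-Server Scheme

One honest server must be enough to expose a forgery, so each server will send at least $\lambda$ bits that depend on its private keys. Using these bits only for verification would be wasteful. We therefore let them also carry a short part of the file.

Fix either frame of Lemma 2. Let $r$ be the least integer with $r\mu\kappa\ge\lambda+2$, and put $\mathbb K=\mathbb F_{q^r}$ and $d=N-\mu$. Let $B\geq0$ be the least integer with $(BN+rd)\kappa\ge L$. Pad each file with zeros and split it into a *body* $b_j\in\mathbb F_q^{N\times B}$ and a *tail* $c_j\in\mathbb K^d$. A body has fewer than $L+N\kappa$ bits. We hash bodies with the family of Lemma 1, using input length $L+N\kappa$, output space $\mathbb K\cong\mathbb F_2^{r\kappa}$ and $\eta=1/(2\mu)$.

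The scheme $\Sigma_2$ is as follows.

- $\texttt{QueriesGen}$: Make three independent choices.
  1. Draw maps $F_j:\mathbb F_q^N\to V$ by (F2), with field $\mathbb F_q$ and dimension $N$.
  2. Draw maps $G_j:\mathbb K^d\to\overline V$ by (F2).
  3. For each $j$ and each element $v$ of $M_{i,j}$, counted with multiplicity, draw an independent uniform key $\alpha_{j,v}$.

  For every $j$, server $S_n$ receives the $n$-th blocks of $F_j$ and $G_j$. It also receives the lexicographically sorted list $\Lambda_{n,j}$ of the pairs $(v_n,\alpha_{j,v})$ with $v\in M_{i,j}$ and $v_n\ne0$. The key $\mathrm{vk}$ consists of all the choices.
- $\texttt{AnswerGen}$: Write $\psi_j(b)=\sum_{v\in M_{i,j}}h_{\alpha_{j,v}}(b)\,v\in\overline V$. Server $S_n$ returns the $n$-th blocks of
$$z=\sum_jF_jb_j\in V^B,\qquad w=\sum_j\big(G_jc_j+\psi_j(b_j)\big)\in\overline V.$$
It computes the $n$-th block of $\psi_j(b_j)$ from $\Lambda_{n,j}$.
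- $\texttt{Verify}$: Assemble the answers into $\hat z$ and $\hat w$. Solve $\hat z\equiv F_i\hat b\pmod{U_i}$ for $\hat b$, column by column. Then solve
$$\hat w\equiv G_i\hat c+\psi_i(\hat b)\pmod{\overline U_i}\tag{3}$$
for $\hat c$. If either system has no solution, output $\perp$. Otherwise output $(\hat b,\hat c)$ without the padding.

**Theorem 2.** *Let $m\ge1$ and $1\le\lambda\le L/(k-1)$. The scheme $\Sigma_2$ is correct, $t$-private and $(k-1,2^{-\lambda})$-verifiable. Its answers have fixed length, and*

$$D\le\frac{L+\lambda+2k+2(k-t)\lceil\log k\rceil}{C(t,k)}\qquad\text{with frame (a)},$$

$$D\le\frac{L+\lambda+2k+2k^m\lceil(m+1)\log k\rceil}{C_m(t,k)}\qquad\text{with frame (b)}.$$

*It uploads $k^{O(t)}m(\lambda+\log L)$ bits with frame (a), and $O_{k,m}(\lambda+\log L)$ bits with frame (b).*

*Proof.* **Correctness.** By (F2) and (F3), the terms with $j\ne i$ vanish modulo $U_i$ and $\overline U_i$. Hence

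$$z\equiv F_ib_i,\qquad w\equiv G_ic_i+\psi_i(b_i).\tag{4}$$

The maps $F_i$ and $G_i$ are injective modulo these spaces, so solutions are unique and the client recovers $x_i$.

**Privacy.** Fix a set $T$ of $t$ servers and indices $i,i'$. By (F2), the laws of $\mathrm{pr}_TF_j$ and $\mathrm{pr}_TG_j$ are the same for both indices. By (F3), there is a bijection $M_{i,j}\to M_{i',j}$ that preserves $\mathrm{pr}_T$. The keys are independent and identically distributed and the lists are sorted, so $(\Lambda_{n,j})_{n\in T}$ also has the same law for both indices. All these components are independent, which proves privacy.

**Verifiability.** Fix $\mathbf x$ and $i$, and let the adversary control all servers except $S_n$. Write $U=\overline U_i$ and $Y=\overline Y_{i,n}$. Let $\mathcal B$ be the event that $\hat b$ exists and (3) has a solution $\hat c$ with $(\hat b,\hat c)\ne(b_i,c_i)$. A wrong output implies $\mathcal B$.

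Consider first a modified experiment in which $G_i$ is uniform among *all* linear maps $\mathbb K^d\to\overline W_i$. The congruences (4) still hold. For $\gamma\ne0$, we have $G_i\gamma\in U$ with probability $|\mathbb K|^{-N}$. So $G_i$ fails to be injective modulo $U$ with probability at most

$$|\mathbb K|^{d-N}=|\mathbb K|^{-\mu}\le2^{-\lambda-2}\le1/8.$$

The real experiment is the modified one conditioned on injectivity. It therefore suffices to prove $\Pr[\mathcal B]\le3|\mathbb K|^{-\mu}$ in the modified experiment, because $\frac87\cdot3\cdot2^{-\lambda-2}<2^{-\lambda}$.

Fix a decomposition $\overline W_i=W'\oplus Y$ and write $G_i=G'+G''$ accordingly. The maps $G'$ and $G''$ are independent and uniform. Choose a basis $v^1,\dots,v^\mu$ of $Y_{i,n}$ inside $M_{i,i}$, and call its keys $\alpha^1,\dots,\alpha^\mu$. Since $Y$ is supported on block $n$, neither $G''$ nor these keys enter the adversary's queries.

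Condition on all the randomness except $G''$ and these $\mu$ keys. This fixes the adversary's answers, the honest answers of the servers it controls, and $z$. Hence it fixes $E=\hat w-w$ and $\hat z$. We may assume that $\hat b$ exists, and then $\Delta=\hat b-b_i$ is fixed as well.

Put $\gamma=\hat c-c_i$, and let $\psi'$ be $\psi_i$ without the $\mu$ chosen terms. By (4) and the additivity of the hashes, (3) reads

$$E-\psi'(\Delta)-G'\gamma\;\equiv\;G''\gamma+\sum_{u=1}^{\mu}h_{\alpha^u}(\Delta)\,v^u\pmod U.\tag{5}$$

The right-hand side lies in $Y$, so the left-hand side must lie in $U+Y$. The vectors $\gamma$ with this property form a fixed set, which is empty or a coset of

$$\Omega=\{\gamma\in\mathbb K^d:G'\gamma\in U+Y\}.$$

Since $U\cap Y=0$, for each such $\gamma$ the congruence (5) prescribes a single value in $Y$ for the right-hand side. There are two cases with $(\Delta,\gamma)\neq(0,0)$.

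- If $\gamma\ne0$, then $G''\gamma$ is uniform in $Y$ and independent of the keys. So (5) has probability $|\mathbb K|^{-\mu}$.
- If $\gamma=0$ and $\Delta\ne0$, then $\mu$ independent hashes of $\Delta$ must take prescribed values. By Lemma 1, this has probability at most $(1+\frac1{2\mu})^\mu|\mathbb K|^{-\mu}\le2|\mathbb K|^{-\mu}$.

The conditional probability of $\mathcal B$ is thus at most $(|\Omega|+1)|\mathbb K|^{-\mu}$. For $\gamma\neq0$, the class of $G'\gamma$ is uniform in $(\overline W_i+U)/(U+Y)$, a space of dimension $N-\mu=d$. The expected size of $\Omega$ is therefore $1+(|\mathbb K|^d-1)|\mathbb K|^{-d}<2$. This gives $\Pr[\mathcal B]\le3|\mathbb K|^{-\mu}$.

**Costs.** The download is $D=k\ell(B+r)\kappa$. Minimality of $r$ gives $r\mu\kappa<\lambda+2+\mu\kappa$. If $B\ge1$, minimality of $B$ gives

$$N(B+r)\kappa=(BN+rd)\kappa+r\mu\kappa<L+\lambda+2+2N\kappa .$$

If $B=0$, then $N\le k\mu$ and $(k-1)\lambda\le L$ give

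$$Nr\kappa<k(\lambda+2)+N\kappa\le L+\lambda+2k+N\kappa .$$

In both cases $D\le\frac{k\ell}{N}(L+\lambda+2k+2N\kappa)$. The stated bounds follow from Lemma 2, using $\ell\le k^m$ for frame (b).

For each file, a server receives $\ell(N+rd)\kappa$ bits describing $F_j$ and $G_j$. It also receives at most $|M_{i,j}|$ pairs, each of $\ell\kappa+O\big(r\kappa+\log(\mu(L+N\kappa))\big)$ bits. Since $r\kappa\le\lambda+2+\kappa$, the upload bounds follow. ∎

**Remark 1.** With frame (b), the constant in the upload bound is doubly exponential in $m$. That frame serves to establish the exact optimum for fixed $m$. Frame (a) is the one suited to large databases.

## IV. Lower Bound

The converse of [3] compares the entropy of $t$ answers with the entropy of all $k$ answers, once for each file. We show that verifiability forces a gap of about $\lambda$ bits in every one of these comparisons.

For finite random variables $Z$ and $A=(A_1,\dots,A_k)$ with joint law $P$, define

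$$\Gamma(P)=\frac kt\operatorname*{avg}_{|T|=t}H(A_T\mid Z)-H(A\mid Z).$$

We use Han's inequality [20] in the following form: for any finite family of random variables, the average entropy of a subfamily of size $u$ is a concave function of $u$ that vanishes at $u=0$.

**Lemma 3.** *(a) For every $n\in[k]$,*

$$\Gamma(P)\ge\operatorname*{avg}_R\big[H(A_n\mid Z,A_R)-H(A_n\mid Z,A_{-n})\big],$$

*where $R$ ranges over the $(t-1)$-subsets of $[k]\setminus\{n\}$.*

*(b) If $X$ is a function of $(Z,A_{-n})$ for every $n$, then $\Gamma(P)\ge H(X\mid Z)/(k-1)$.*

*Proof.* All entropies below are conditional on $Z$.

(a) Let $g_u$ be the average of $H(A_I)$ over the $u$-subsets $I$ of $[k]\setminus\{n\}$. Splitting the sets $T$ according to whether they contain $n$ gives

$$\frac kt\operatorname*{avg}_TH(A_T)=\operatorname*{avg}_RH(A_n\mid A_R)+g_{t-1}+\frac{k-t}{t}g_t .$$

Also $H(A)=H(A_n\mid A_{-n})+g_{k-1}$. The claim follows because concavity gives

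$$g_{k-1}-g_{t-1}\le(k-t)(g_t-g_{t-1})\le\frac{k-t}tg_t.$$

(b) By concavity, $\frac kt\operatorname{avg}_TH(A_T)\ge\frac1{k-1}\sum_nH(A_{-n})$. Hence

$$(k-1)\Gamma(P)\ge H(A)-\sum_nH(A_n\mid A_{-n}).$$

Since $X$ is a function of $A_{-n}$, we have $H(A_n\mid A_{-n})\le H(A_n\mid A_1,\dots,A_{n-1},X)$. These upper bounds sum to $H(A\mid X)=H(A)-H(X)$. ∎

Put $\beta_k=1+3\log(k+1)$.

**Lemma 4.** *Consider a correct $(t,2^{-\lambda})$-verifiable scheme with $\lambda\le L/(k-1)$. Let the database be uniform, let $A$ be the honest answers for index $i$, and let $Z=(\omega,x_1,\dots,x_{i-1})$. Then the law $P$ of $(Z,A)$ satisfies $\Gamma(P)\ge\lambda-\beta_k$.*

*Proof.* Write $X=x_i$. For $(z,a)$ in the support of $P$, let $y(z,a)\neq\perp$ be the client's output. Correctness gives $X=y(Z,A)$. Call server $n$ *essential* at $(z,a)$ if

$$\Pr[X=y(z,a)\mid Z=z,\ A_{-n}=a_{-n}]\le1/2 .$$

Let $\Theta(z,a)$ be the least essential server, or $0$ if there is none. Put $p_n=\Pr[\Theta=n]$. For $p_n>0$, let $P_n$ be $P$ conditioned on $\Theta=n$.

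We have $H(A_T\mid Z)\ge H(A_T\mid Z,\Theta)$ and $H(A\mid Z)\le H(A\mid Z,\Theta)+H(\Theta)$. Therefore

$$\Gamma(P)\ge\sum_{n:\,p_n>0}p_n\Gamma(P_n)-H(\Theta).\tag{6}$$

Also $P_n\le P/p_n$ pointwise. So the relative entropy of any marginal of $P_n$, with respect to the same marginal of $P$, lies between $0$ and $\log(1/p_n)$.

*The case $n=0$.* Under $P_0$, for every server $n'$, the value $X$ is the unique value whose $P$-probability given $(Z,A_{-n'})$ exceeds $1/2$. It is thus a function of $(Z,A_{-n'})$.

Under $P$, the file $X$ is uniform and independent of $Z$. The relative entropy for the marginal $(Z,X)$ is therefore at least $L-H_{P_0}(X\mid Z)$. Hence $H_{P_0}(X\mid Z)\ge L-\log(1/p_0)$, and Lemma 3(b) gives

$$\Gamma(P_0)\ge\lambda-\log(1/p_0).\tag{7}$$

*The case $n\ge1$.* Fix a $(t-1)$-subset $R$ of $[k]\setminus\{n\}$ and consider the following adversary, which controls $R\cup\{n\}$. It draws $\mathbf x'$ uniformly among the databases that agree with $\mathbf x$ on the first $i-1$ files and give the same answers to $\sigma_R$. The servers in $R$ answer honestly, and $S_n$ answers as if the database were $\mathbf x'$.

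Given $Z$ and $A_R$, the true database is uniform on the same set from which $\mathbf x'$ is drawn. So, given $\omega$ and $\mathbf x$, the forged answer has law $P(a_n\mid z,a_R)$. The joint law of $Z$ and the received answers is therefore

$$\nu(z,a)=P(z,a_{-n})\,P(a_n\mid z,a_R).$$

Moreover, the forged answer is independent of $X$ given $(Z,A_{-n})$.

If $(z,a)$ lies in the support of $P_n$, the client outputs $y(z,a)$. Since $n$ is essential, this output is wrong with conditional probability at least $1/2$. Verifiability holds for each database, and hence for a uniform one, so $\nu(\operatorname{supp}P_n)\le2\cdot2^{-\lambda}$. Jensen's inequality now yields

$$\lambda-1\le\mathbb E_{P_n}\log\frac{P_n(z,a)}{\nu(z,a)}.$$

We expand the right-hand side as

$$\mathbb E_{P_n}\log\frac{P_n(a_n\mid z,a_{-n})}{P_n(a_n\mid z,a_R)}+\mathbb E_{P_n}\log\frac{P_n(z,a_{-n})}{P(z,a_{-n})}+\mathbb E_{P_n}\log\frac{P_n(a_n\mid z,a_R)}{P(a_n\mid z,a_R)} .$$

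The first term equals $H_{P_n}(A_n\mid Z,A_R)-H_{P_n}(A_n\mid Z,A_{-n})$. The second is the relative entropy for the marginal $(Z,A_{-n})$. The third is the relative entropy for $(Z,A_R,A_n)$ minus that for $(Z,A_R)$. Each of the last two terms is thus at most $\log(1/p_n)$. Averaging over $R$ and applying Lemma 3(a) to $P_n$ gives

$$\Gamma(P_n)\ge\lambda-1-2\log(1/p_n).\tag{8}$$

Combining (6), (7) and (8), we obtain $\Gamma(P)\ge\lambda-1-3H(\Theta)\ge\lambda-\beta_k$. ∎

**Theorem 3.** *Let $m\geq1$ and $1\le\lambda\le L/(k-1)$. Every correct, $t$-private, $(t,2^{-\lambda})$-verifiable $k$-server scheme satisfies*

$$D\ge\frac{L+\lambda-\beta_k}{C_m(t,k)} .$$

*Proof.* Let the database be uniform. For $0\le j\le m$, put

$$\Phi_j=\frac kt\operatorname*{avg}_{|T|=t}H(A_T\mid\omega,x_1,\dots,x_j).$$

The answers $A_T$ are determined by $\sigma_T$ and $\mathbf x$, and $\omega$ is independent of $\mathbf x$. So $\omega$ may be replaced by $\sigma_T$ in each entropy. By privacy, $\Phi_j$ then does not depend on the requested index. Clearly $\Phi_m=0$.

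When index $i$ is requested, correctness gives

$$H(A\mid\omega,x_1,\dots,x_{i-1})=L+H(A\mid\omega,x_1,\dots,x_i)\ge L+\frac tk\Phi_i .$$

Together with Lemma 4, this yields $\Phi_{i-1}\ge L+\lambda-\beta_k+\frac tk\Phi_i$ for every $i\in[m]$. Since answers are prefix-free and entropy is subadditive,

$$D\ge\sum_nH(A_n\mid\sigma_n)\ge\Phi_0\ge(L+\lambda-\beta_k)\sum_{j=0}^{m-1}(t/k)^j .$$

The last sum equals $1/C_m(t,k)$. ∎

Theorems 2 and 3 together give our main result.

**Theorem 4.** *Let $1\le t\le s\le k-1$, $m\ge1$ and $1\le\lambda\le L/(k-1)$. The infimum $D^*$ of the download costs of correct, $t$-private, $(s,2^{-\lambda})$-verifiable schemes satisfies*

$$-1-3\log(k+1)\;\le\;C_m(t,k)\,D^*-(L+\lambda)\;\le\;2k+2k^m\lceil(m+1)\log k\rceil .$$

**Remark 2.** Some restriction on $\lambda$ is necessary. For $m=s=t=1$, a single parity check across the servers detects every error, with a download of about $L+L/(k-1)$ bits.

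## V. Comparisons

Table 1 compares two-server schemes. The schemes $\Pi_1$ and $\Pi_3$ are those of [4], with files over an extension of $\mathbb F_p$. The scheme $\Pi_1$ has $\epsilon=1/(p-1)$, so it needs $\log p\approx\lambda$. The "all hashes" scheme is the one described in the Introduction, instantiated with Lemma 1. The rows for schemes show worst-case download.

| Scheme | Download (bits) | Upload (bits) | Verifiability |
|---|---|---|---|
| Plain PIR [1] | $2L$ | $2m$ | none |
| $\Pi_1$ [4] | $4L$ | $4m\log p$ | information-theoretic |
| $\Pi_3$ [4] | $2L$ + two group elements | $4m\log p$ + hash generators | DLog |
| All hashes | $2L+2m(\lambda+1)$ | $2m+O(\lambda+\log L)$ | information-theoretic |
| $\Sigma_1$ | $2L+2\lambda+2$ | $2m(2\lambda+2\lceil\log L\rceil+3)$ | information-theoretic |
| Lower bound, $\lambda\le L$ | $(2-2^{1-m})(L+\lambda-6)$ | any | information-theoretic |

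*Table 1. Two-server PIR schemes. All the verifiable schemes use private verification.*

As an example, take $1000$ files of $2^{23}$ bits and $\lambda=128$. Verification adds $2^{24}$ downloaded bits in $\Pi_1$, $258{,}000$ bits with all hashes, and $258$ bits in $\Sigma_1$. The upload of $\Sigma_1$ is about $20\%$ above that of $\Pi_1$. The all-hashes scheme has the smallest upload among the verifiable schemes.

By Theorems 1 and 3, when $\lambda\le L$ the download cost of $\Sigma_1$ exceeds the optimum by less than $2^{1-m}\lambda+14$ bits. For $k$ servers, under the hypotheses of Theorem 4, the scheme $\Sigma_2$ with frame (a) exceeds the optimum by at most $(t/k)^m(L+\lambda)/C(t,k)+O_k(1)$ bits. This excess is $O_k(1)$ once $m\ge\log(L+\lambda)/\log(k/t)$.

## VI. Conclusion

For $t\le s\le k-1$ and $\lambda\le L/(k-1)$, one-round PIR with private, information-theoretic result verification has optimal download cost $(L+\lambda)/C_m(t,k)+O_{k,m}(1)$. This cost is attained with queries that grow only logarithmically in the file size.

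Several questions remain. Our upper bound also holds for $s<t$, but our lower bound does not cover that case. We do not know whether the additive term in Theorem 4 can be made independent of $m$. We also have not considered public verification, accountability, or privacy against servers that observe whether the client rejects.
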